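\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bmp}{\mathbf{p}}
\newcommand{\hbmp}{\hat{\mathbf{p}}}
\newcommand{\lead}[1]{\smallskip\noindent\textbf{#1}~~}

\title{A Short Proof of the Re-identification Bounds\\ in the Local Privacy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PIE (Personal Information Entropy) is the mutual information between a user and her obfuscated data. Murakami and Takahashi introduced it to quantify re-identification risks. Their main result bounds it for randomized response and for local hashing, both for one report and for many reports of correlated data. We prove all of these bounds at once, using only the definition of mutual information and the concavity of the logarithm. Once the coins of the mechanism are fixed, the mean ratio of the adversary's posterior to her prior is a sum of products of two conditional probabilities, and the privacy guarantee follows by deleting one factor or the other. The proof needs no chain rule, data processing inequality, convexity of divergence, or entropy bound. The same sum also gives guarantees of every R\'enyi order above one.
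\end{abstract}

\noindent\textbf{Keywords.} local hashing, local privacy model, mutual information, randomized response, re-identification

\section{Introduction}
\label{sec:intro}
Many services gather locations, ratings, and similar records in order to compute statistics. In the local model, each record is randomized on its owner's device, usually by a mechanism satisfying LDP (Local Differential Privacy). Even if a report carries no user ID, an adversary may try to work out who sent it.

Murakami and Takahashi \cite{MT} measure this risk by the \textit{PIE (Personal Information Entropy)} $I(U;Y)$, where $U$ is one of $n$ users and $Y$ is the obfuscated version of her data $X\in\calX$. Their main result concerns the RR (Randomized Response) and the GLH (General Local Hashing). Each has an explicit parameter $\theta\in[0,1)$ such that one report satisfies $I(U;Y)\le\theta I(U;X)$, and $t$ reports satisfy $I(U;Y)\le t\theta\min\{\log n,\log|\calX|\}$.

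This result appears in \cite{MT} as four theorems with four proofs. It can also be derived from the theory of strong data processing inequalities (see Section~\ref{sub:metrics}). Both routes rest on several information inequalities. We show that none of them is needed.

\lead{Our Contributions.}This paper offers one proof and two short supplements.

\lead{1) A Direct Proof for the RR and GLH.}We obtain the four theorems, with their original constants and hypotheses, by applying Jensen's inequality to two finite sums. Hashing and composition require no separate step. The privacy guarantee for $t$ reports comes from counting alone and does not pass through the inequality for one report.

\lead{2) Worst-Case Privacy and Utility.}Replacing the logarithm by a power in our proof bounds the R\'enyi versions of the PIE, which Murakami and Takahashi ask about in their conclusion. We also give a brief derivation of their theorem on the best hash size.

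\lead{Remark.}The bounds on the PIE belong to \cite{MT}, and the devices in our proof have precedents, which we credit in Section~\ref{sec:related}. What we contribute is their combination into a complete proof from the definitions. Section~\ref{sub:properties} says precisely what is saved.

\lead{Basic Notations.}All random variables take finitely many values, logarithms are binary, and $[a]=\{1,\dots,a\}$. We write $p(\cdot)$ and $p(\cdot|\cdot)$ for probabilities and conditional probabilities, so that
\[
I(A;B)=\bbE\log\frac{p(A|B)}{p(A)}=\bbE\log\frac{p(B|A)}{p(B)}.
\]
Jensen's inequality states that $\bbE\,\phi(Z)\le\phi(\bbE Z)$ for concave $\phi$. It is the only result that our proofs quote.

\section{Related Work}
\label{sec:related}
Section~\ref{sub:metrics} recalls PIE privacy and the known ways of establishing it. Section~\ref{sub:mech} defines the two mechanisms.

\subsection{Privacy Metrics}
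\label{sub:metrics}
\lead{PIE Privacy.}Let $\calU$ be a set of $n$ users. A mechanism receives the data $X$ of a random user $U\in\calU$ and produces $Y$, using randomness independent of $(U,X)$.

\begin{definition}[PIE privacy \cite{MT}]
The mechanism provides \emph{$(\calU,\alpha)$-PIE privacy} if $I(U;Y)\le\alpha$ for every joint distribution of $U$ and $X$.
\end{definition}

For the RR, Murakami and Takahashi write $I(U;Y)$ as an average of KL (Kullback--Leibler) divergences and use the joint convexity of the divergence. For the GLH, they condition on the hash function and add the data processing inequality. For several reports, they apply the chain rule and repeat each argument conditionally on the earlier reports. Entropy bounds then give $\alpha$.

\lead{Strong Data Processing.}A channel that ignores its input with probability $1-\theta$ can be simulated from an erasure channel, and so contracts divergences by a factor $\theta$. This is Doeblin's minorization; see Raginsky \cite[Remark~3.2]{Raginsky} and Makur and Singh \cite{MS}. Polyanskiy and Wu \cite[Theorem~20]{PW}, extending Samorodnitsky \cite{Sam}, bound the information in the output of a memoryless channel by the information in a random subset of its inputs. Together with entropy bounds, these results imply those of \cite{MT}. They are the closest earlier work, and our inequality (\ref{eq:subset}), once averaged, is a comparison of this kind.

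\lead{Posteriors and Guessing.}Treating the posterior as just one of many conditional distributions is the idea behind the variational formula of Arimoto \cite{Arimoto} and Blahut \cite{Blahut}. Bounding leakage by the number of possible outputs is standard in quantitative information flow \cite{Smith}. A sum of the form (\ref{eq:count}) below also expresses the success probability of a guessing adversary; see Carey \textit{et al.} \cite[Lemma~1]{Carey} and \cite[Theorem~3]{MS}. We apply that sum to the posterior, separately for each outcome of the coins, and take logarithms before averaging. This order produces the factor $t\theta$.

\subsection{Obfuscation Mechanisms}
\label{sub:mech}
\lead{RR.}Let $\epsilon\ge0$. On an alphabet of size $k$, the $\epsilon$-RR \cite{Warner,Kairouz} returns its input with probability $e^\epsilon/(k+e^\epsilon-1)$ and each other symbol with probability $1/(k+e^\epsilon-1)$. When it is applied to personal data, $k=|\calX|$.

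\lead{GLH.}Let $\calH$ be a universal family of functions $\calX\to[g]$. On input $x$, the $(g,\epsilon)$-GLH \cite{BS,Wang} draws $h$ uniformly from $\calH$, applies the $\epsilon$-RR with $k=g$ to $h(x)$, and releases the result together with $h$.

\smallskip
In both cases, the parameter used in \cite{MT} is
\begin{align}
\theta=\frac{e^\epsilon-1}{k+e^\epsilon-1}\qquad(k=|\calX|\text{ for the RR},\quad k=g\text{ for the GLH}).
\label{eq:theta}
\end{align}

\section{Personal Information Entropy of the RR and GLH}
\label{sec:main}
Section~\ref{sub:framework} describes the mechanisms in terms of their coins. Section~\ref{sub:proof} states and proves the main theorem, and Section~\ref{sub:properties} compares the proof with the alternatives.

\subsection{Obfuscation Framework}
\label{sub:framework}
The user $U$ holds data $X=(X^{(1)},\dots,X^{(t)})\in\calX^t$, and the joint distribution of $(U,X)$ is arbitrary. She runs the mechanism independently on each coordinate and releases $Y=(Y^{(1)},\dots,Y^{(t)})$. We discard users of probability zero, which leaves at most $n$ users.

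The RR can be run as follows: \textit{keep} the input with probability $\theta$, and otherwise output a uniformly random symbol. Indeed, each wrong symbol then has probability $(1-\theta)/k=1/(k+e^\epsilon-1)$. This familiar description is also used in \cite{MT,Balle}.

Let $R$ collect all coins of the $t$ runs: the decisions to keep, the uniform symbols, and, for the GLH, the hash functions. Let $K\subseteq[t]$ be the set of kept coordinates, so that $\bbE|K|=t\theta$. Conditioning on $R=r$ fixes $K$ and has two consequences:
\begin{itemize}
\item the distribution of $(U,X)$ is unchanged, since $R$ is independent of $(U,X)$;
\item $Y=f_r(V)$ for a function $f_r$ of the kept data $V=(X^{(j)})_{j\in K}\in\calX^K$.
\end{itemize}
If $K$ is empty, then $\calX^K$ is a single point. We write $\bbE_r$ for expectation given $R=r$.

\subsection{PIE and Composition}
\label{sub:proof}
The following statement contains all four theorems of \cite[Sections~4.2 and~4.3]{MT}.

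\begin{theorem}[PIE and composition of the RR and GLH]
\label{thm:main}
Consider the $\epsilon$-RR or the $(g,\epsilon)$-GLH, with $\theta$ as in (\ref{eq:theta}), and let $m=\min\{n,|\calX|\}$. For every distribution of $(U,X)$:
\begin{enumerate}
\item[(i)] $I(U;Y)\le t\theta\log m$ for every $t\ge1$. Thus $t$ reports provide $(\calU,t\alpha)$-PIE privacy with $\alpha=\theta\min\{\log n,\log|\calX|\}$.
\item[(ii)] $I(U;Y)\le\theta I(U;X)$ when $t=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q(u|y)=\Pr(U=u\,|\,Y=y)$, with $q(\cdot|y)$ an arbitrary distribution if $y$ has probability zero. Put $\Lambda=q(U|Y)/p(U)$, so that $I(U;Y)=\bbE\log\Lambda$. Now condition on $R=r$, leaving the function $q$ as it is.

(i) We have
\begin{align}
\bbE_r\Lambda=\sum_{u,v}p(v|u)\,q(u|f_r(v))\le\min\{n,|\calX|^{|K|}\}\le m^{|K|}.
\label{eq:count}
\end{align}
Indeed, both factors are at most $1$. Deleting the second leaves a total of $1$ for each $u$, and deleting the first leaves a total of $1$ for each $v$. Jensen's inequality gives $\bbE_r\log\Lambda\le|K|\log m$, and averaging over $r$ proves (i).

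(ii) Summing over the pairs $(u,v)$ of positive probability, and then adding the remaining pairs, we have
\begin{align}
\bbE_r\left[\Lambda\,\frac{p(V)}{p(V|U)}\right]\le\sum_{u,v}p(v)\,q(u|f_r(v))=1.
\label{eq:weighted}
\end{align}
Jensen's inequality gives
\begin{align}
\bbE_r\log\Lambda\le\bbE_r\log\frac{p(V|U)}{p(V)}.
\label{eq:subset}
\end{align}
For $t=1$, the right side is $I(U;X)$ if the input is kept and $0$ otherwise. Averaging over $r$ proves (ii).
\end{proof}

\subsection{Basic Properties of the Proof}
\label{sub:properties}
\lead{What Is Saved.}Compared with \cite{MT}, one argument replaces four, and every tool listed for that paper in Section~\ref{sub:metrics} disappears. The hash function is absorbed into $f_r$, whose form is never used. The number of reports enters only through $\bbE|K|$. Compared with \cite{Raginsky,PW}, there is no contraction coefficient and no theorem passing from one channel to a product of channels.

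The shortest competitor that we know is the erasure argument specialized to these mechanisms:
\[
I(U;Y)\le I(U;R,V)=I(U;V|R)\le\bbE\min\{\log n,|K|\log|\calX|\}.
\]
A reader who takes its three steps for granted will find it no longer than our proof, so here the gain is in prerequisites. Those steps are the data processing inequality, the chain rule, and the entropy bounds, and the first and third are themselves derived from Jensen's inequality. The single sum (\ref{eq:count}) replaces all three, together with their proofs.

\lead{What Cannot Be Saved.}For $g=1$ and $\epsilon>0$, the report is constant, and part (ii) says that $I(U;X)\ge0$. Any proof of Theorem~\ref{thm:main} therefore proves or assumes the nonnegativity of mutual information. The textbook proof of that fact consists of one sum bounded by $1$ and one use of Jensen's inequality \cite[Theorem~2.6.3]{CT}. Our proof of (ii) consists of the same two steps, followed by an average.

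\lead{What Is Assumed.}The proof uses neither the universality of $\calH$ nor independence between the runs. Provided that $R$ is independent of $(U,X)$, the runs may share a hash function or use correlated coins. They may also mix the two mechanisms with parameters $\theta_1,\dots,\theta_t$, in which case $t\theta$ becomes $\theta_1+\dots+\theta_t$.

\section{Further Theoretical Analysis}
\label{sec:further}
We return to independent runs of one mechanism. Section~\ref{sub:renyi} extends part (i) to stronger privacy metrics, and Section~\ref{sub:utility} treats the utility of the GLH. Theorem~\ref{thm:main} depends on neither. Both proofs are in Appendix~\ref{sec:proofs}.

\subsection{Worst-Case PIE}
\label{sub:renyi}
Murakami and Takahashi ask how their bounds change when mutual information is replaced by its R\'enyi version \cite{Verdu}. For an order $\rho\in(1,\infty]$, put $s=1-1/\rho$. Sibson's mutual information of order $\rho$ is
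\[
I_\rho(U;Y)=\frac1s\log\sum_yA(y),\qquad A(y)=\Big(\sum_up(u)\,p(y|u)^\rho\Big)^{1/\rho},
\]
where $A(y)=\max_up(y|u)$ if $\rho=\infty$.

\begin{theorem}[R\'enyi PIE of the RR and GLH]
\label{thm:renyi}
In the setting of Theorem~\ref{thm:main}, for every $t\ge1$ and $\rho\in(1,\infty]$,
\begin{align}
I_\rho(U;Y)\le\frac ts\log(1-\theta+\theta m^s).
\label{eq:renyi}
\end{align}
\end{theorem}

As $\rho\to1$, the right side tends to the bound $t\theta\log m$ of Theorem~\ref{thm:main}. For one report of the RR with $\rho=\infty$ and $n\ge|\calX|$, it is the logarithm of $|\calX|e^\epsilon/(|\calX|+e^\epsilon-1)$, the known Bayes capacity of the RR \cite[Eq.~(22)]{Gonze}.

\subsection{Utility Analysis}
\label{sub:utility}
Suppose that the $n$ users hold fixed data $x_1,\dots,x_n$ and independently send one GLH report each, with $g\ge2$ and $\epsilon>0$. As in the utility calculation of \cite{MT}, we take the collision probability of two distinct inputs to be exactly $1/g$. Let $\bmp(x)$ be the fraction of users holding $x$, and let $c(x)$ count the reports $(h,y)$ with $y=h(x)$. The estimator of \cite{Wang,MT}, written in terms of $\theta$, is
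\[
\hbmp(x)=\frac{c(x)/n-1/g}{\theta(1-1/g)}.
\]

\begin{theorem}[Hash size in the GLH \cite{MT}]
\label{thm:utility}
For every $x\in\calX$,
\begin{align}
\bbE[(\hbmp(x)-\bmp(x))^2]=\frac{\bmp(x)(1-\theta)}{n\theta}+\frac{1-\theta\bmp(x)}{n\theta^2(g-1)}.
\label{eq:loss}
\end{align}
Hence, for fixed $\theta$, the loss decreases in $g$ and tends to the first term as $g\to\infty$.
\end{theorem}

In \cite{MT}, the variance is computed in terms of $\epsilon$ and then rearranged into (\ref{eq:loss}). Working with $\theta$ from the start avoids that algebra.

\section{Conclusion}
\label{sec:conclusion}
We proved the PIE bounds of Murakami and Takahashi for the RR and GLH, including composition, from two finite sums and Jensen's inequality. The first sum also bounds the R\'enyi versions of the PIE.

The proof recovers the factor $\theta$ in part (ii) but does not improve it. That factor is not always optimal: for the binary RR, the best factor is $\theta^2$ \cite{AG}. It would be interesting to obtain the optimal factors for both mechanisms by an equally direct argument.

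\appendix
\section{Proofs of Statements in Section~\ref{sec:further}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:renyi} (R\'enyi PIE of the RR and GLH)]
Inequality (\ref{eq:count}) uses only that each $q(\cdot|y)$ is a distribution. For any such $q$, the concavity of $z\mapsto z^s$ and the independence of the runs give
\[
\bbE\Lambda^s\le\bbE\,m^{s|K|}=(1-\theta+\theta m^s)^t.
\]
It remains to choose $q$ with $\bbE\Lambda^s=\sum_yA(y)$. Outputs with $A(y)=0$ never occur, and $q(\cdot|y)$ may be arbitrary for them.

For $\rho=\infty$, let $q(\cdot|y)$ be a point mass at a user maximizing $p(y|u)$. Then $\bbE\Lambda=\sum_y\max_up(y|u)$.

For $\rho<\infty$, take Arimoto's tilted posterior $q(u|y)=p(u)p(y|u)^\rho/A(y)^\rho$ (see \cite{Kamatsuka}). Since $\rho s=\rho-1$,
\[
\bbE\Lambda^s=\sum_{y:A(y)>0}\ \sum_u\frac{p(u)\,p(y|u)^\rho}{A(y)^{\rho-1}}=\sum_yA(y).\qedhere
\]
\end{proof}

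\begin{proof}[Proof of Theorem~\ref{thm:utility} (Hash size in the GLH)]
Put $\gamma=1/(g-1)$. Let $Z_i=1$ if the $i$-th report is counted in $c(x)$, and $Z_i=-\gamma$ otherwise. Then $\hbmp(x)=\frac1{n\theta}\sum_iZ_i$.

If $x_i=x$ and the input is kept, then $Z_i=1$. In every other case, the report is counted with probability $1/g$, so $Z_i$ has conditional mean $0$. Hence $\mu_i=\bbE Z_i$ equals $\theta$ if $x_i=x$ and $0$ otherwise, and $\hbmp(x)$ is unbiased.

Taking expectations in $(Z_i-1)(Z_i+\gamma)=0$ shows that $Z_i$ has variance $(1-\mu_i)(\mu_i+\gamma)$. By independence, the loss is
\[
\frac{\bmp(x)(1-\theta)(\theta+\gamma)+(1-\bmp(x))\gamma}{n\theta^2}
=\frac{\bmp(x)\theta(1-\theta)+\gamma(1-\theta\bmp(x))}{n\theta^2},
\]
which is (\ref{eq:loss}). The last assertion follows because $1-\theta\bmp(x)>0$.
\end{proof}

\end{document}
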